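# Optimal Hardness of Learning a Sublinear Neuron with Adversarial Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal approximation ratio for distribution-free agnostic learning of a single neuron under the squared loss, when the activation $f$ is $O(|u|^\gamma)$, $\gamma<1$, on at least one side of the real line. The answer is an explicit quantity $\kappa(f)\in[1,\infty]$. No efficient learner, proper or improper, achieves a smaller constant ratio, either in the Statistical Query model or under an assumption on refuting random XOR formulas. Under mild regularity, a proper learner attains $\kappa(f)$ whenever it is finite. The convergent activations of earlier hardness results all have $\kappa(f)=\infty$, whereas the optimal ratio for the signed square root is exactly $3$. The main tool is a factorization of the parity of $K$ bits into two Boolean functions that both have sandwiching polynomials of degree $o(K)$.

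## 1 INTRODUCTION

### 1.1 Background

A neuron with activation $f:\mathbb R\to\mathbb R$ is a function $\mathbf x\mapsto f(\langle\mathbf w,\mathbf x\rangle)$. In the agnostic model, examples $(\mathbf x,y)$ come from an arbitrary distribution $D$. The learner seeks a hypothesis $h$ whose loss $\mathcal L(h;D)=\mathbf E_D[(h(\mathbf x)-y)^2]$ is comparable to that of the best neuron.

**Definition 1.1** ($\alpha$-approximate Learner)**.** The learner receives $\epsilon,W,B>0$ and access to a distribution $D$ on $[-1,1]^N\times[-B,B]$. With probability at least $9/10$, it must output $h$ such that
$$\mathcal L(h;D)\le\alpha\cdot\mathrm{OPT}+\epsilon,\qquad \mathrm{OPT}:=\inf_{\|\mathbf w\|_1\le W}\mathcal L\big(f(\langle\mathbf w,\cdot\rangle);D\big).$$
It is *efficient* if both it and $h$ run in time $\mathrm{poly}(N,W,B,1/\epsilon)$. It is *proper* if $h$ is itself a neuron with activation $f$.

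Building on the work of Daniely (2016) on halfspaces, Diakonikolas et al. (2022a) ruled out every constant $\alpha$, even for improper learners, when $f$ is *convergent*. This means that $f$ is nonconstant and has a finite limit at $-\infty$ or $+\infty$. Their result holds for Statistical Query (SQ) algorithms, and for all algorithms under a random XOR assumption. For quickly converging $f$, they also ruled out ratios that grow with $N$. Later work extended such SQ bounds to Massart noise (Diakonikolas et al., 2022c) and based the halfspace case on lattice problems (Diakonikolas et al., 2022b; Tiegel, 2023). All of these results concern activations with a finite limit.

On the algorithmic side, suppose the slopes of $f$ lie in $[\lambda,1]$. Minimizing the convex matching loss of Auer et al. (1995) then gives ratio $1/\lambda$ (Gollakota et al., 2023). Limits of convex methods were studied for large-margin halfspaces by Daniely et al. (2014), whose bounds apply to that family of algorithms only.

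Diakonikolas et al. (2022a) concluded by asking which non-convergent activations are hard, and for which ratios. We study the exact form of their question:

*Given $f$, what is the smallest ratio that an efficient improper learner can achieve?*

We answer it for a class that contains all convergent activations.

### 1.2 Our Results

We replace convergence by a growth condition.

**Definition 1.2** (Sublinear Activation Functions)**.** We call $f$ *sublinear* if, for some $\gamma<1$, we have $|f(u)|=O(|u|^\gamma)$ as $u\to-\infty$ or as $u\to+\infty$.

Neither continuity nor monotonicity is required, and $f$ may be arbitrary on the other side.

**Definition 1.3** (Jensen Ratio)**.** For $a<b$, let $\mathcal E(a,b)=(f(b)-f(a))^2/(b-a)$. The *Jensen ratio* of $f$ is
$$\kappa(f)=\sup_{a<b<c}\frac{\mathcal E(a,b)+\mathcal E(b,c)}{\mathcal E(a,c)}\in[1,\infty],$$
where $0/0=1$ and $x/0=\infty$ for $x>0$.

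This is the largest factor by which a function $u\mapsto(f(u)-y)^2$ violates Jensen's inequality (Lemma C.1).

**SQ Lower Bounds.** Our main theorem is unconditional. Its formal version is Theorem 3.2.

**Theorem 1.4** (SQ Lower Bound, Informal version)**.** *Let $f$ be sublinear and let $1\le\alpha<\kappa(f)$ be a constant. Every $\alpha$-approximate SQ learner makes $N^{\omega(1)}$ queries or uses tolerance $N^{-\omega(1)}$. This holds with Boolean features, two label values, a constant $\epsilon$, and any weight bound $W(N)\to\infty$.*

**Computational Hardness.** The same threshold applies to general algorithms, provided that random $K$-XOR formulas with $n^{\Omega(K)}$ clauses are hard to refute for large constant $K$.

**Theorem 1.5.** *Let $f$ be sublinear and let $1\le\alpha<\kappa(f)$ be a constant. If Assumption 4.1 holds, then no $\alpha$-approximate learner is efficient.*

**Matching Algorithm.** Call $f$ *regular* if $|f(u)-f(u')|\le C(1+|u|+|u'|)^C|u-u'|^{1/C}$ for some constant $C$, and $f$ is efficiently computable. The latter means that for rational $u$, we can compute $f(u)$ within $\zeta$ in time polynomial in $|u|$, $1/\zeta$ and the bit length of $u$.

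**Theorem 1.6.** *If $f$ is regular and $\kappa(f)<\infty$, there is an efficient proper $\kappa(f)$-approximate learner. It can be implemented with polynomially many statistical queries of inverse-polynomial tolerance.*

For regular sublinear activations, improper hypotheses therefore do not improve the best constant ratio. The calculations in Appendix C give the following consequences.

- Every convergent activation has $\kappa(f)=\infty$. Theorem 1.4 thus contains the main SQ theorem (Theorem 1.3) of Diakonikolas et al. (2022a).
- Every continuous non-monotone activation has $\kappa(f)=\infty$. For example, $|u|^{0.99}$ admits no constant ratio.
- For $f(u)=\mathrm{sign}(u)\sqrt{|u|}$, ratio $3$ is achievable and every smaller ratio is hard.
- The condition $\gamma<1$ cannot be relaxed to $\gamma\le1$. The activation $|u|$ has infinite Jensen ratio, yet it has an efficient improper $2$-approximate learner.

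Our proofs cover the loss $|h(\mathbf x)-y|^r$ whenever $r\ge1$ and $\gamma r<2$. For $r<2$, this includes **every Lipschitz activation**. For instance, the optimal ratio for the leaky ReLU $\max\{u,\lambda u\}$, $0<\lambda<1$, under the absolute loss is exactly $1/\lambda$.

In two respects we do not subsume the earlier work. Assumption 4.1 is stronger than the $n^{O(\sqrt K\log K)}$-clause assumption that suffices for convergent activations. Also, when $\kappa(f)=\infty$ we exclude all constant ratios, but we give no rate of growth in $N$.

## 2 PRELIMINARY

**Notation.** We write $\chi(\mathbf z)=\prod_i z_i$ for the parity of a $\pm1$ string of any length. Functions on a cube are identified with multilinear polynomials. For such a function, $\|p\|_1$ is the $\ell_1$-norm of the coefficient vector, and $\|p\|_{L^q}=(\mathbf E|p|^q)^{1/q}$ under the uniform distribution.

**Learning a Single Neuron.** Fix a rational $r\ge1$, and measure error by $\mathcal L(h;D)=\mathbf E|h(\mathbf x)-y|^r$. The theorems of Section 1 are the case $r=2$. Put $\ell(u,y)=|f(u)-y|^r$. Let $\kappa_r(f)$ be the least $\kappa\ge1$ such that
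$$\ell(\mathbf E U,y)\le\kappa\,\mathbf E\,\ell(U,y)\tag{1}$$
for every $y$ and every random variable $U$ with at most two values. If there is no such $\kappa$, set $\kappa_r(f)=\infty$. Lemma C.1 shows that $\kappa_2(f)=\kappa(f)$.

Call $f$ *admissible* if $|f(u)|^r=O(|u|^q)$ on one side, for some $q\in[1,2)$. For $r=2$, this is the same as being sublinear. Reflecting $f$ changes neither the class of neurons nor $\kappa_r(f)$. We may therefore assume that, for some $R\ge1$ and constants $C_y$,
$$\ell(u,y)\le C_y|u|^q\qquad\text{for all }u\le-R.\tag{2}$$

**Polynomial Approximation.** Parity is orthogonal to all polynomials of lower degree, so none of them approximates it in $L^q$. We instead write it as a product of two functions that can be approximated.

**Definition 2.1** (Carrier)**.** A *carrier* on $K\ge1$ bits with error $\delta$ consists of a function $\sigma:\{\pm1\}^K\to\{\pm1\}$ and polynomials $P,Q,M$ such that, on the cube,

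(i) $M$ takes nonnegative integer values and $\|M\|_{L^q}\le\delta$, and

(ii) $|P-\sigma\chi|\le M$ and $|Q-\sigma|\le M$.

Our main technical result, proved in Appendix A, is the following.

**Lemma 2.2.** *For all $q\in[1,2)$ and $\tau,\delta\in(0,1)$, there is a carrier with error $\delta$ on some $K\ge1/\tau$ bits in which $P,Q,M$ have degree at most $\tau K$.*

The lemma fails at $q=2$. Indeed, $\mathbf E[PQ\chi]=0$ when $\tau<1/2$, whereas $L^2$ approximation would make this expectation close to $1$.

The polynomials $Q\pm M$ and $P\pm M$ are sandwiching polynomials (see Benjamini et al., 2012). The closest analytic result we know is the counterexample of Heilman and Ivanisvili (2026) to the Mendel–Naor heat smoothing conjecture. It also shows an $L^2$ property of Fourier degree failing for exponents below $2$. Our proof does not use it.

We apply carriers through one simple estimate.

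**Lemma 2.3** (Substitution)**.** *Fix a carrier with error $\delta$ and disjoint blocks $\mathbf z^1,\dots,\mathbf z^H\in\{\pm1\}^K$. Let*
$$F=\sum_S c_S\prod_{i=1}^H\phi_{S,i}(\mathbf z^i),\qquad \phi_{S,i}\in\{1,\chi,\sigma,\sigma\chi\}.$$
*Obtain $\widetilde F$ by replacing each factor $\sigma$ by $Q$ and each factor $\sigma\chi$ by $P$. Set $\mathcal M=\prod_i(1+M(\mathbf z^i))-1$. Then $\mathcal M$ takes nonnegative integer values, has degree at most $H\deg M$, and satisfies*
$$|\widetilde F-F|\le\Big(\sum_S|c_S|\Big)\mathcal M,\qquad\|\mathcal M\|_{L^q}\le(1+\delta)^H-1.$$

*Proof.* The $i$-th factor has modulus $1$ and changes by at most $M(\mathbf z^i)$. Expanding each product gives the first inequality. For the second, expand $\mathcal M$ over nonempty sets of blocks, and use the triangle inequality and independence. The other claims follow from the definition of $\mathcal M$. □

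## 3 SQ HARDNESS

### 3.1 Basics on SQ Algorithms

We use the model of Kearns (1998).

**Definition 3.1.** An SQ algorithm accesses $D$ only by adaptively submitting functions $\phi(\mathbf x,y)\in[-1,1]$. A query with tolerance $\rho$ may be answered by any number within $\rho$ of $\mathbf E_D[\phi]$.

### 3.2 Formal Theorem and Proof Overview

**Theorem 3.2.** *Let $f$ be admissible and let $1\le\alpha<\kappa_r(f)$. There are $\epsilon>0$ and labels $y_-,y_+$ with the following property. For every $t\ge1$ there is a constant $W$ such that, for all large $N$, every SQ algorithm making at most $N^t$ queries of tolerance at least $N^{-t}$ fails on some distribution $D$ on $\{\pm1\}^N\times\{y_-,y_+\}$. Namely, with probability $1-o(1)$ its output satisfies $\mathcal L(h;D)>\alpha\cdot\mathrm{OPT}+\epsilon$.*

**Proof Overview.** There are three steps.

- **A Two-Label Instance.** A violation of (1) gives two distributions of the neuron's input, one for each label, with the same mean. A neuron with these inputs beats every constant predictor by a factor greater than $\alpha$.

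- **Polynomial Approximation.** We build a low-degree polynomial that switches between these distributions according to hidden parities. Diakonikolas et al. (2022a) approximate parity itself. The rare, large errors of that approximation are harmless only if $f$ grows slowly. We use the equality of the means to attach a carrier sign to every term that depends on a parity. The errors are then small in $L^q$, and subtracting a multiple of $\mathcal M$ moves all of them to the side where (2) holds.

- **From Polynomial to Learning a Neuron.** As in Daniely (2016) and Diakonikolas et al. (2022a), monomials become features. The degree is an arbitrarily small fraction of the parity size, so detecting the parities costs an arbitrarily large power of the dimension.

### 3.3 Step I: A Two-Label Instance

Fix $f$ and $\alpha$ as in Theorem 3.2.

**Lemma 3.3.** *There are a multilinear polynomial $G:\mathbb R^J\to\mathbb R$, distinct labels $y_-=f(G(\mathbf 0))$ and $y_+$, and a dyadic rational $\pi\in(0,1)$ such that*
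$$\alpha\pi\,\mathbf E_{\boldsymbol\omega\in\{\pm1\}^J}\,\ell(G(\boldsymbol\omega),y_+)<V:=\min_{h\in\mathbb R}\big[(1-\pi)|h-y_-|^r+\pi|h-y_+|^r\big].$$

*Proof.* Inequality (1) fails for $\kappa=\alpha$. Hence there are $a<c$, $\theta\in(0,1)$ and $y_+$ such that, with $b=(1-\theta)a+\theta c$,
$$\alpha\big[(1-\theta)\ell(a,y_+)+\theta\ell(c,y_+)\big]<\ell(b,y_+).\tag{3}$$
Set $y_-=f(b)$ and $\Delta=|y_+-y_-|>0$. Given $J$, let $k$ be the integer for which
$$e:=2^Jb-(2^J-1-k)a-kc$$
lies in $(-R-(c-a),-R]$. Then $k=\theta2^J+O(1)$. For large $J$, let $G$ equal $c$ at $k$ points of $\{\pm1\}^J$, $e$ at one point, and $a$ elsewhere. Its mean $G(\mathbf 0)$ is $b$.

By (2), $\ell(e,y_+)$ is bounded independently of $J$. So $\mathbf E\,\ell(G,y_+)$ tends to the bracket in (3). Fix $J$ such that $\alpha\,\mathbf E\,\ell(G,y_+)<\Delta^r$.

For $0<\zeta<\Delta$, considering the cases $|h-y_-|\le\zeta$ and $|h-y_-|>\zeta$ gives
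$$V\ge\min\{\pi(\Delta-\zeta)^r,\ (1-\pi)\zeta^r\}.$$
Taking $\zeta$ small and then $\pi$ small proves the lemma. □

### 3.4 Step II: Polynomial Approximation

We allow the parities to be noisy, since Section 4 will need this. Given integers $K,L$ and a noise rate $\eta'$, let $H=JL$. Define a distribution $\mathcal P_{\eta'}$ on triples $(s,\boldsymbol\omega,\mathbf z)$ as follows.

- The sign $s$ is $+1$ with probability $\pi$.
- The vector $\boldsymbol\omega\in\{\pm1\}^J$ is uniform and independent of everything else.
- Given $s$, the $H$ blocks $\mathbf z^{j,l}\in\{\pm1\}^K$, for $j\in[J]$ and $l\in[L]$, are independent. Each has parity $-s$ with probability $\eta'$ and parity $s$ otherwise. Each is uniform given its parity.

The label associated with $s$ is $y_s$.

**Lemma 3.4.** *For every $\eta\in[0,1/2)$ there are $\epsilon>0$ and $L$ with the following property. For every $\tau\in(0,1)$, there are integers $K$ and $1\le d\le\tau K$, and a polynomial $p(\boldsymbol\omega,\mathbf z)$ of degree at most $d$ in $\mathbf z$, such that*
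$$\alpha\,\mathbf E_{\mathcal P_{\eta'}}\,\ell(p,y_s)\le V-4\epsilon\qquad\text{for all }\eta'\in[0,\eta].$$

*Proof.* Define $\epsilon$ by $6\epsilon=V-\alpha\pi\,\mathbf E\,\ell(G,y_+)$. Let $C_1$ be the maximum of $\ell(G(\mathbf g),y_\pm)$ over $\mathbf g\in\{0,\pm1\}^J$. Choose an odd $L$ such that
$$\alpha C_1J\exp\big(-2L(1/2-\eta)^2\big)\le\epsilon.$$
Let $T:\{\pm1\}^L\to\{0,1\}$ indicate a majority of $+1$'s. Using a majority to reduce the noise follows Daniely (2016).

Take a carrier from Lemma 2.2 with degree at most $\tau K/H$ and an error $\delta$ to be fixed below. Define
$$\omega_j'=\omega_j\prod_{l=1}^L\sigma(\mathbf z^{j,l}),\qquad g_j=\omega'_j\,T\big(\chi(\mathbf z^{j,1}),\dots,\chi(\mathbf z^{j,L})\big),\qquad F=G(g_1,\dots,g_J).$$

*The loss of $F$.* The vector $\boldsymbol\omega'$ is uniform and independent of $(s,\mathbf z)$. Suppose that all $J$ majorities agree with $s$. If $s=+1$, then $F=G(\boldsymbol\omega')$. If $s=-1$, then $F=G(\mathbf 0)$ and the loss is zero. By Hoeffding's inequality and the choice of $L$,
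$$\alpha\,\mathbf E\,\ell(F,y_s)\le\alpha\pi\,\mathbf E\,\ell(G,y_+)+\epsilon=V-5\epsilon.\tag{4}$$

*Lowering the degree.* The Fourier expansion of $T$ gives
$$g_j=\omega_j\sum_{S\subseteq[L]}\widehat T(S)\prod_{l\in S}(\sigma\chi)(\mathbf z^{j,l})\prod_{l\notin S}\sigma(\mathbf z^{j,l}).$$
Since $G$ is multilinear, $F$ has the form in Lemma 2.3 for each fixed $\boldsymbol\omega$, with factors in $\{1,\sigma,\sigma\chi\}$ only. The absolute values of its coefficients sum to at most $C_0:=\|G\|_1\|T\|_1^J$. In particular, $|F|\le C_0$. With $\Lambda=2C_0+R$, set
$$p=\widetilde F-\Lambda\mathcal M.$$
Its degree in $\mathbf z$ is at most $d:=H\lfloor\tau K/H\rfloor$. We have $d\ge1$ because $K\ge H/\tau$.

*The loss of $p$.* Where $\mathcal M=0$, we have $p=F$. Elsewhere $\mathcal M\ge1$, so $|\widetilde F|\le2C_0\mathcal M$ and
$$-2\Lambda\mathcal M\le p\le-R.$$
By (2), at every point
$$\ell(p,y_s)\le\ell(F,y_s)+C_2\mathcal M^q,$$
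where $C_2$ does not depend on the carrier. Under $\mathcal P_{\eta'}$, the density of $\mathbf z$ relative to the uniform distribution is at most $2^H$. Hence
$$\mathbf E\,\mathcal M^q\le2^H\big((1+\delta)^H-1\big)^q.$$
Choose $\delta$ so that this is at most $\epsilon/(\alpha C_2)$, and combine with (4). □

### 3.5 Step III: From Polynomial to Learning a Neuron

It remains to hide the parities and apply the orthogonality argument of Kearns (1998) and Blum et al. (1994).

*Proof of Theorem 3.2.* Apply Lemma 3.4 with $\eta=0$ and $\tau=1/(4t)$, and let $W=\|p\|_1+1$. Let $n$ be the largest integer with $2^J(Hn+1)^d\le N$. Then $n=\Omega(N^{1/d})$, so $\binom nK=\Omega(N^{4t})$.

Let $\boldsymbol\xi=(\boldsymbol\xi^1,\dots,\boldsymbol\xi^H)$ with $\boldsymbol\xi^i\in\{\pm1\}^n$. Map $(s,\boldsymbol\omega,\boldsymbol\xi)$ to the example with label $y_s$ and features
$$\mathbf x=\Big(\prod_{j\in S}\omega_j\Big)_{S\subseteq[J]}\otimes(1,\boldsymbol\xi)^{\otimes d},\tag{5}$$
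padded with ones to length $N$.

Under $D_0$, the sign $s$ is $+1$ with probability $\pi$, and $(\boldsymbol\omega,\boldsymbol\xi)$ is uniform and independent of $s$. For $I\subseteq[n]$ of size $K$, define $D_I$ by its density relative to $D_0$:
$$1+\psi_I=\prod_{i=1}^H\big(1+s\,\chi(\boldsymbol\xi^i|_I)\big).$$
Under $D_I$, setting $\mathbf z^i=\boldsymbol\xi^i|_I$ gives $(s,\boldsymbol\omega,\mathbf z)\sim\mathcal P_0$. Moreover, $p=\langle\mathbf w,\mathbf x\rangle$ for some $\mathbf w$ with $\|\mathbf w\|_1\le W$. Thus $\alpha\cdot\mathrm{OPT}\le V-4\epsilon$.

Expanding the products shows that the functions $\psi_I$ are orthogonal under $D_0$, with squared norm $2^H-1$. By Bessel's inequality, every query $\phi$ satisfies
$$\sum_I\big(\mathbf E_{D_I}\phi-\mathbf E_{D_0}\phi\big)^2\le2^H.$$
So the two expectations differ by more than $N^{-t}$ for at most $2^HN^{2t}$ sets $I$.

Let the oracle for $D_I$ answer $\mathbf E_{D_0}\phi$ whenever this is legal, and answer exactly otherwise. Fix the algorithm's random coins, and consider its run on the answers $\mathbf E_{D_0}\phi$. Let $h$ be the output, and let $\bar h$ be $h$ clipped to the interval between the labels. Treat $|\bar h(\mathbf x)-y|^r/\Delta^r$ as one more query.

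For all but $(N^t+1)2^HN^{2t}=o\big(\binom nK\big)$ sets $I$, each of these queries has expectations under $D_I$ and $D_0$ that differ by at most $N^{-t}$. For such an $I$, the algorithm outputs the same $h$ on $D_I$. The label is independent of $\mathbf x$ under $D_0$, so $\mathcal L(\bar h;D_0)\ge V$. For large $N$, it follows that
$$\mathcal L(h;D_I)\ge\mathcal L(\bar h;D_I)\ge V-\Delta^rN^{-t}>\alpha\cdot\mathrm{OPT}+\epsilon.$$
Averaging over the coins gives one $I$ on which the algorithm fails with probability $1-o(1)$. □

## 4 COMPUTATIONAL HARDNESS FROM REFUTING RANDOM XORS

We now prove Theorem 1.5 for every admissible $f$ and $1\le\alpha<\kappa_r(f)$.

### 4.1 Additional Background

A $K$-XOR constraint on $n$ variables is a pair $(C,v)$, where $C$ is a list of $K$ literals and $v\in\{\pm1\}$. An assignment $\mathbf a\in\{\pm1\}^n$ satisfies it if the product $C(\mathbf a)$ of the literal values equals $v$. In a *random* formula, all literals and all signs $v$ are independent and uniform.

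**Assumption 4.1.** *There are $c_0>0$ and $\eta\in(0,1/2)$ for which the following holds for all large constants $K$. Given a formula with $m=\lceil n^{c_0K}\rceil$ constraints, no polynomial-time algorithm does both of the following with probability at least $3/4$:*

- *(YES Case) It accepts whenever some assignment satisfies at least a $1-\eta$ fraction of the constraints.*
- *(NO Case) It rejects when the formula is random.*

Known polynomial-time refutations use about $n^{K/2}$ constraints (Allen et al., 2015). This is essentially optimal for constant-degree sum-of-squares proofs (Kothari et al., 2017).

### 4.2 Ruling Out Ratios Below the Jensen Ratio

**Proof Overview.** We sample constraints and randomize the signs of their literals. A nearly satisfiable formula then produces the distribution of Lemma 3.4. A random formula produces labels that are independent of the features, until some constraint is sampled twice.

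*Proof of Theorem 1.5.* Take $\epsilon$ and $L$ from Lemma 3.4, with $\eta$ as in Assumption 4.1. Suppose that an efficient learner exists. With this $\epsilon$, with $B=\max|y_\pm|+1$, and with $W=N$, it runs in time $N^t$ for some constant $t$.

Choose $\tau\le c_0/(4t)$ so small that Assumption 4.1 applies to all $K\ge1/\tau$, and obtain $K,d,p$ from the lemma. The polynomial $p$ takes finitely many values on the cube. We can therefore replace the labels by nearby rationals, redefine $V$ accordingly, and keep the conclusion of the lemma with $V-3\epsilon$ on the right.

*Generating an example.* Draw $s$ and $\boldsymbol\omega$ as before. For each of the $H$ blocks, draw a constraint $(C,v)$ uniformly from the formula, with replacement. Multiply its literals by signs $e_1,\dots,e_K$ chosen uniformly subject to $\prod_ke_k=sv$. Encode each resulting literal by its signed indicator vector in $\{0,\pm1\}^n$, and let $\boldsymbol\xi$ be the concatenation of these $HK$ vectors.

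The example has label $y_s$ and features (5). Pad the features with zeros to a dimension $N=\Theta(n^d)$ with $N\ge\|p\|_1n^d$. For a fixed formula, this procedure gives independent samples from a fixed distribution.

*The test.* Run the learner and clip its hypothesis to the interval between the labels. Estimate the loss on a constant number of fresh examples, enough for accuracy $\epsilon/2$ with probability $0.99$. Accept if the estimate is at most $V-\epsilon$. This takes $\mathrm{poly}(n)$ time.

*YES case.* Let $\mathbf a$ violate a fraction $\eta'\le\eta$ of the constraints. Let $\mathbf z$ list the values of the modified literals under $\mathbf a$. Given $s$ and the chosen constraint, a block is uniform among strings of parity $svC(\mathbf a)$. Hence $(s,\boldsymbol\omega,\mathbf z)\sim\mathcal P_{\eta'}$.

Each literal value is the inner product of $\mathbf a$ with the literal's indicator vector. It follows that $p=\langle\mathbf w,\mathbf x\rangle$ with $\|\mathbf w\|_1\le\|p\|_1n^d\le N$. Therefore $\alpha\cdot\mathrm{OPT}+\epsilon\le V-2\epsilon$, and the test accepts with probability at least $0.89$.

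*NO case.* The procedure draws $O(N^t)=O(m^{1/4})$ constraint indices, so they are distinct with probability $1-o(1)$. Conditioned on distinct indices, the modified literals are uniform, mutually independent, and independent of all labels. In particular, the test examples are independent of the hypothesis, and their labels are independent of their features. The expected loss on each of them is at least $V$. The test thus rejects with probability at least $0.99-o(1)$.

This contradicts Assumption 4.1. □

## 5 Conclusions and Further Work

For regular sublinear activations, the Jensen ratio is the exact threshold for efficient constant-factor learning, and minimizing the convex envelope of the loss attains it.

The main remaining case for the squared loss is linear or faster growth on both sides, which includes the leaky ReLU. Carriers do not exist for $q=2$, and the example $|u|$ shows that the answer there is not always $\kappa(f)$. It is also open whether Theorem 1.5 follows from the weaker XOR assumption of Daniely (2016).

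# Supplementary Material

## A Proof of Lemma 2.2

Fix $q\in[1,2)$. Call $(a,b,c)\in[0,1]^3$ *attainable* if, for every $\delta>0$, there is a carrier with error $\delta$, on some number $K$ of bits, such that
$$\deg P\le aK,\qquad\deg Q\le bK,\qquad\deg M\le cK.$$
In $L^2$, orthogonality would force $a+b\ge1$. We first beat this bound slightly. We then amplify the gain by two different compositions.

### A.1 The Initial Carrier

**Lemma A.1.** *The triple $(\beta,\beta,1)$ is attainable for some $\beta\in(0,1/2)$.*

*Proof.* Write $\mu_n(k)=2^{-n}\binom nk$ and $\mathrm i=\sqrt{-1}$. We approximate $\mathrm i^k$ in $L^2(\mu_n)$. Because $q<2$, the approximation will remain good in $L^q$ under a slightly wider binomial distribution.

Let $\mathcal I(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)$. The standard binomial estimates are
$$\frac{e^{-n\mathcal I(x)}}{n+1}\le\mu_n(k)\le e^{-n\mathcal I(x)},\qquad x=\frac{2k}n-1.\tag{6}$$
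The function $\mathcal I(x)/x^2$ extends to a positive continuous function on $[-1,1]$. Hence $\mathcal I(\lambda x)/\mathcal I(x)\to1$ uniformly as $\lambda\uparrow1$. Fix an integer $\nu$ so large that, with $\lambda=\nu/(\nu+1)$,
$$\mathcal I(\lambda x)\ge\tfrac q2\,\mathcal I(x)\ \text{ on }[-1,1],\qquad 2^{(2-q)\nu}>4\big(e(2\nu+2)\big)^3.\tag{7}$$
Let $n=2\nu m$ and $K=n+2m$, so that $n/K=\lambda$. All limits below are as $m\to\infty$.

*Approximation in $L^2$.* Define the Krawtchouk polynomials by the formal series
$$\sum_{j\ge0}\mathcal K_j(k)X^j=(1-X)^k(1+X)^{n-k},\qquad k\in\mathbb Z.$$
Each $\mathcal K_j$ has degree $j$ in $k$ and satisfies $\mathcal K_j(n-k)=(-1)^j\mathcal K_j(k)$. For $0\le j\le n$, these polynomials are orthogonal under $\mu_n$, with squared norms $\binom nj$. For $0\le k\le n$, setting $X=-\mathrm i$ gives
$$\mathrm i^k=(1-\mathrm i)^{-n}\sum_{j=0}^n(-\mathrm i)^j\mathcal K_j(k).$$
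Let $A_0$ be this expression truncated to $j\le n/2+n^{0.9}$. By orthogonality and Hoeffding's inequality, its squared error under $\mu_n$ is at most $e^{-2n^{0.8}}$. In particular,
$$|A_0(k)-\mathrm i^k|\le e^{-n^{0.8}}\mu_n(k)^{-1/2}\qquad(0\le k\le n).\tag{8}$$

*Widening the distribution.* We claim that
$$\sum_{k=-m}^{n+m}\mu_K(k+m)\,|A_0(k)-\mathrm i^k|^q\longrightarrow0.\tag{9}$$
For $0\le k\le n$, (6) and (7) give
$$\mu_K(k+m)\le e^{-K\mathcal I(\lambda x)}\le\big((n+1)\mu_n(k)\big)^{q/2}.$$
By (8), these terms contribute at most $(n+1)^2e^{-qn^{0.8}}$ in total.

Now let $k=-l$ with $1\le l\le m$, and put $Z=\binom Km\le(e(2\nu+2))^m$. The series $(1-X)^{-l}(1+X)^{n+l}$ has nonnegative coefficients. Those of degree at most $n$ sum to at most $\binom{n+l}l2^{n+l}$. Since $|1-\mathrm i|^{-n}=2^{-n/2}$, we obtain $|A_0(-l)|\le2^{n/2+m}Z$. By symmetry, the same bound holds at $k=n+l$.

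Each of these $2m$ points has weight at most $2^{-n}Z$. Their total contribution to (9) is therefore at most
$$2m\,2^{-n}Z\big(2^{n/2+m+1}Z\big)^q\le8m\,2^{-(2-q)\nu m}\,4^mZ^3.$$
This tends to zero by (7), which proves (9).

*Exactness near the center.* Let $\mathcal W=\{k\in\mathbb Z:|k-n/2|\le n^{0.6}\}$. On $\mathcal W$ we have $n\mathcal I(x)=O(n^{0.2})$. For large $n$, (6) and (8) therefore bound the error there by $e^{-n^{0.8}/2}$.

Let $A_1$ be the polynomial of degree less than $|\mathcal W|$ that interpolates $\mathrm i^k-A_0(k)$ on $\mathcal W$. Lagrange's formula gives
$$\max_{-m\le k\le n+m}|A_1(k)|\le|\mathcal W|\,K^{|\mathcal W|}e^{-n^{0.8}/2}\longrightarrow0.$$
Set $A(k)=\mathrm i^m(A_0+A_1)(k-m)$. For $k\sim\mu_K$, (9) now implies $\mathbf E|A(k)-\mathrm i^k|^q\to0$. By Chebyshev's inequality, $\Pr[A(k)\ne\mathrm i^k]\to0$. Also $\deg A\le(\lambda/2+o(1))K$.

*The carrier.* Let $k$ be the number of entries of $\mathbf z\in\{\pm1\}^K$ equal to $-1$. Put $\sigma=\mathrm{Re}\,\mathrm i^k+\mathrm{Im}\,\mathrm i^k\in\{\pm1\}$. Then $\sigma\chi=\mathrm{Re}\,\mathrm i^k-\mathrm{Im}\,\mathrm i^k$. Take
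$$Q=\mathrm{Re}\,A(k)+\mathrm{Im}\,A(k),\qquad P=\mathrm{Re}\,A(k)-\mathrm{Im}\,A(k),\qquad M=\big\lceil2|A(k)-\mathrm i^k|\big\rceil.$$
The preceding limits give $\|M\|_{L^q}\to0$. Like every function on the cube, $M$ has degree at most $K$. So any $\beta\in(\lambda/2,1/2)$ works. □

### A.2 Composing Carriers

In both compositions, we first fix an *outer* carrier $(\sigma_1,P_1,Q_1,M_1)$ on $H$ bits with error $\delta_1$. Let $C$ be an integer that is at least $\|P_1\|_1$ and $\|Q_1\|_1$. We then place an *inner* carrier $(\sigma,P,Q,M)$ on each of $H$ disjoint blocks $\mathbf z^i$ of $K$ bits.

The inner error $\delta$ is chosen last, so that $C((1+\delta)^H-1)\le\delta_1$ and $(1+\delta)^H\le2$. In the notation of Lemma 2.3, this gives $\|C\mathcal M\|_{L^q}\le\delta_1$.

The first composition is ordinary block composition. We use it to make $1-a$ much larger than $b$.

**Lemma A.2.** *If $(a_1,b_1,1)$ and $(a,b,1)$ are attainable and $a<1$, then $\big(1-(1-a_1)(1-a),\ b_1b,\ 1\big)$ is attainable.*

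*Proof.* Use the first triple for the outer carrier and the second for the inner one. Let $\mathbf s=(\sigma(\mathbf z^1),\dots,\sigma(\mathbf z^H))$ and $\sigma^*=\sigma_1(\mathbf s)$.

Since $\deg P<K$, we have $\mathbf E[P\chi]=0$, and hence $|\mathbf E\sigma|\le\delta$. The density of $\mathbf s$ relative to the uniform distribution is thus at most $(1+\delta)^H\le2$. It follows that $\|M_1(\mathbf s)\|_{L^q}\le2\delta_1$.

Let $Q^*$ result from applying Lemma 2.3 to $Q_1(\mathbf s)$. It has degree at most $b_1bHK$. For $P^*$, observe that
$$\sigma^*\chi=(\sigma_1\chi)(\mathbf s)\prod_{i}(\sigma\chi)(\mathbf z^i).$$
This differs by at most $M_1(\mathbf s)$ from
$$P_1(\mathbf s)\prod_i(\sigma\chi)(\mathbf z^i)=\sum_{|S|\le a_1H}\widehat P_1(S)\prod_{i\in S}\chi(\mathbf z^i)\prod_{i\notin S}(\sigma\chi)(\mathbf z^i).$$
Let $P^*$ result from applying Lemma 2.3 to the right-hand side. Each of its terms has degree at most
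$$|S|K+(H-|S|)aK\le\big(a_1+(1-a_1)a\big)HK.$$
The function $M^*=M_1(\mathbf s)+C\mathcal M$ bounds both errors and takes nonnegative integer values. Its $L^q$-norm is at most $3\delta_1$, and $\delta_1$ was arbitrary. □

Padding now lowers the relative degree of $M$ while preserving the ratio $b/(1-a)$.

**Lemma A.3.** *If $(a,b,1)$ is attainable, then so is $\big(1-(1-a)/\nu,\ b/\nu,\ 1/\nu\big)$ for every integer $\nu\ge1$.*

*Proof.* Add $(\nu-1)K$ variables. Keep $\sigma,Q,M$ unchanged, and multiply $P$ by the parity of the new variables. □

The second composition feeds the block parities to the outer carrier. It treats $P/Q$ as a rational representation of parity and clears denominators.

**Lemma A.4.** *If $(a_1,b_1,c)$ and $(a,b,c)$ are attainable and $b\le a$, then $\big(b+(a-b)a_1,\ b+(a-b)b_1,\ c\big)$ is attainable.*

*Proof.* Again use the first triple for the outer carrier. Let $\mathbf v=(\chi(\mathbf z^1),\dots,\chi(\mathbf z^H))$, which is uniform. Define
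$$\sigma^*=\sigma_1(\mathbf v)\prod_i\sigma(\mathbf z^i),\qquad\text{so that}\qquad\sigma^*\chi=(\sigma_1\chi)(\mathbf v)\prod_i\sigma(\mathbf z^i).$$
Replacing $\sigma_1$ by $Q_1$, or $\sigma_1\chi$ by $P_1$, changes these functions by at most $M_1(\mathbf v)$. For $F\in\{P_1,Q_1\}$,
$$F(\mathbf v)\prod_i\sigma(\mathbf z^i)=\sum_S\widehat F(S)\prod_{i\in S}(\sigma\chi)(\mathbf z^i)\prod_{i\notin S}\sigma(\mathbf z^i).$$
Apply Lemma 2.3 to these two expressions to obtain $P^*$ and $Q^*$. The term indexed by $S$ has degree at most $bHK+(a-b)|S|K$. Since $|S|\le a_1H$ for $P_1$ and $|S|\le b_1H$ for $Q_1$, this gives the first two coordinates.

The function $M^*=M_1(\mathbf v)+C\mathcal M$ bounds both errors and takes nonnegative integer values. Each summand has degree at most $cHK$, and $\|M^*\|_{L^q}\le2\delta_1$. □

*Proof of Lemma 2.2.* Take $\beta$ from Lemma A.1. Choose integers $k\ge1$ and $\nu\ge\max\{2,1/\tau\}$, with $(\beta/(1-\beta))^k<\tau$. Repeated use of Lemma A.2 makes $(1-(1-\beta)^k,\beta^k,1)$ attainable. By Lemma A.3, so is
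$$(a,b,c)=\Big(1-\frac{(1-\beta)^k}\nu,\ \frac{\beta^k}\nu,\ \frac1\nu\Big).$$
Here $0\le a-b<1$ and $c\le\tau$.

Starting from this triple, apply Lemma A.4 repeatedly, always with $(a,b,c)$ as the inner triple. The third coordinate stays equal to $c$. The first two follow the contraction $x\mapsto b+(a-b)x$, whose fixed point is
$$\frac b{1-a+b}=\frac{\beta^k}{(1-\beta)^k+\beta^k}<\tau.$$
After finitely many steps, all three coordinates are at most $\tau$.

Finally, suppose that $K<1/\tau$. Then $P,Q,M$ are constants. Since $\delta<1$, we get $M=0$, and so $\chi=PQ$ is constant. This is a contradiction. □

## B Proof of Theorem 1.6

We prove the theorem for every $r$, with $\kappa=\kappa_r(f)<\infty$. The algorithm minimizes a discretized convex envelope of the loss. Let $\zeta=\epsilon/(6\lceil\kappa\rceil)$.

*The surrogate.* By regularity, there is a grid covering $[-W,W]\times[-B,B]$, with spacing $1/\mathrm{poly}(W,B,1/\zeta)$, such that $\ell$ varies by at most $\zeta$ on each cell. Compute $\ell$ within $\zeta$ at every grid point. For a grid value $u$, let $\tilde\ell(u,y)$ be the computed value at $u$ and the grid label nearest to $y$. Then $|\tilde\ell(u,y)-\ell(u,y)|\le2\zeta$.

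Let $\psi(\cdot,y)$ be the lower convex hull of the points $(u,\tilde\ell(u,y))$. It is efficiently computable and $\Gamma$-Lipschitz, where $\Gamma=\mathrm{poly}(W,B,1/\zeta)$. For $|u|\le W$, interpolating between the two neighboring grid values gives
$$\psi(u,y)\le\ell(u,y)+3\zeta.$$
Conversely, $\psi(u,y)=\mathbf E\,\tilde\ell(U,y)$ for some $U$ with mean $u$ and at most two values. By (1),
$$\ell(u,y)\le\kappa\big(\psi(u,y)+2\zeta\big).$$

*Optimization.* The function $\Psi(\mathbf w)=\mathbf E\,\psi(\langle\mathbf w,\mathbf x\rangle,y)$ is convex on $\{\|\mathbf w\|_1\le W\}$. A subgradient is $\mathbf E[\psi'(\langle\mathbf w,\mathbf x\rangle,y)\,\mathbf x]$, where $\psi'$ is a one-sided derivative in the first argument. Each coordinate is the mean of a function bounded by $\Gamma$. It can therefore be estimated within $\zeta/(4W)$ by one statistical query, or with high probability from polynomially many samples. Clip the estimates to $[-\Gamma,\Gamma]$.

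Run $T$ steps of projected subgradient descent with these estimates, as in Feldman et al. (2017). By the standard regret bound, the average iterate $\widehat{\mathbf w}$ is suboptimal by at most $O(W\Gamma\sqrt{N/T})+\zeta/2$. This is at most $\zeta$ for a polynomial $T$. The two bounds on $\psi$ then give
$$\mathcal L\big(f(\langle\widehat{\mathbf w},\cdot\rangle);D\big)\le\kappa\big(\Psi(\widehat{\mathbf w})+2\zeta\big)\le\kappa(\mathrm{OPT}+6\zeta)\le\kappa\cdot\mathrm{OPT}+\epsilon.\qquad\square$$

## C Values of the Jensen Ratio

**Lemma C.1.** *For every $f$, we have $\kappa_2(f)=\kappa(f)$.*

*Proof.* Fix $a<b<c$ and let $\theta=(b-a)/(c-a)$. Let $U=c$ with probability $\theta$ and $U=a$ otherwise. If $f(a)=f(c)$, the best constant in (1) for this $U$ is $1$ when $f(b)=f(a)$ and $\infty$ otherwise. This agrees with Definition 1.3.

If $f(a)\ne f(c)$, rescale values and labels so that $f(a)=0$ and $f(c)=1$, and write $\phi=f(b)$. By Cauchy–Schwarz,
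$$(\phi-y)^2=\big((1-\phi)(-y)+\phi(1-y)\big)^2\le\Big(\frac{(1-\phi)^2}{1-\theta}+\frac{\phi^2}\theta\Big)\big((1-\theta)y^2+\theta(1-y)^2\big).$$
The constant is sharp, because the vectors $(-y,1-y)$ span every line through the origin except one. It equals $(\mathcal E(a,b)+\mathcal E(b,c))/\mathcal E(a,c)$. □

**Lemma C.2.**

*(i) If $f$ is convergent, or continuous and non-monotone, then $\kappa(f)=\infty$.*

*(ii) If $f(u)=\mathrm{sign}(u)\sqrt{|u|}$, then $\kappa(f)=3$.*

*(iii) If $f(u)=\max\{u,\lambda u\}$ with $0<\lambda<1$, then $\kappa_1(f)=1/\lambda$.*

*Proof.* (i) In the convergent case, assume that the limit is at $-\infty$. Fix $b<c$ with $f(b)\ne f(c)$, and let $a\to-\infty$. Then $\mathcal E(a,c)\to0$, while $\mathcal E(b,c)>0$. In the non-monotone case, the intermediate value theorem gives $a<b<c$ with $f(a)=f(c)\ne f(b)$.

For the upper bounds in (ii) and (iii), note that (1) holds if $\psi\le\ell(\cdot,y)\le\kappa\psi$ for a convex function $\psi$.

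(ii) Take $a=-1$, $b=1$ and $c\to\infty$. Then $\mathcal E(a,b)=2$, while $\mathcal E(b,c)$ and $\mathcal E(a,c)$ tend to $1$. So $\kappa(f)\ge3$.

For the upper bound, assume $y\ge0$ by symmetry. Define the convex function
$$\psi(u)=\begin{cases}y^2/2-u,&u\le y^2/4,\\(\sqrt u-y)^2,&u\ge y^2/4.\end{cases}$$
Write $v=f(u)$ and $\ell=(v-y)^2$. There are three cases.

- If $v\ge y/2$, then $\ell=\psi$.
- If $0\le v\le y/2$, then $\ell-\psi=2(v-y/2)^2$ and $2\psi-\ell=v(2y-3v)$.
- If $v\le0$, then $\ell-\psi=y^2/2-2vy$ and $3\psi-\ell=2(v+y/2)^2$.

All these differences are nonnegative, so $\psi\le\ell\le3\psi$.

(iii) For the upper bound, take $\psi(u)=\lambda|u-f^{-1}(y)|$. For the lower bound, let $U=-A$ with probability $1/(A+1)$ and $U=1$ otherwise. Then $\ell(\mathbf EU,1)=1$, while $\mathbf E\,\ell(U,1)=(1+\lambda A)/(A+1)\to\lambda$ as $A\to\infty$. □

The last statement shows that Theorems 1.4 and 1.5 do not extend to linear growth. It uses the matrix lifting from phase retrieval (Candès et al., 2013).

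**Proposition C.3.** *The activation $f(u)=|u|$ has $\kappa(f)=\infty$, but it has an efficient $2$-approximate SQ learner under the squared loss.*

*Proof.* The first claim follows from Lemma C.2(i). The function $\psi(s,y)=s-2\max\{y,0\}\sqrt s+y^2$ is convex in $s\ge0$ and satisfies
$$\psi(s,y)\le(\sqrt s-y)^2\le2\psi(s,y).$$
Minimize $\mathbf E\,\psi(\mathbf x^\top X\mathbf x+\zeta^2,y)$ over matrices $X\succeq0$ of trace at most $W^2$. On $s\ge\zeta^2$, the function $\psi$ is $(1+B/\zeta)$-Lipschitz. The method of Appendix B therefore finds an $\epsilon/4$-optimal $X$ efficiently.

Every matrix $\mathbf w\mathbf w^\top$ with $\|\mathbf w\|_1\le W$ is feasible, and adding $\zeta^2$ changes its prediction by at most $\zeta$. For a suitable inverse-polynomial $\zeta$, the minimum is thus at most $\mathrm{OPT}+\epsilon/4$. The hypothesis $h(\mathbf x)=\sqrt{\mathbf x^\top X\mathbf x+\zeta^2}$ then has loss at most $2\cdot\mathrm{OPT}+\epsilon$. □
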